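# Exact segmentation of image sequences: a sharp threshold governed by the size of the boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A piecewise constant image sequence carries, at each of $N$ voxels, a curve observed at $n$ times in Gaussian noise. Liu, Cuenod, Thomassin-Naggara, Chemouny and Rozenholc gave a sufficient separation of the curves for recovering the underlying partition exactly. Their condition does not use the spatial arrangement of the voxels, and neither do the sharp cutoffs obtained since for Gaussian mixtures.

We determine the separation that is needed when this arrangement is used. The number of clusters is unknown, and their shapes and relative sizes are arbitrary. Suppose that every connected region of the grid has at least $m\to\infty$ voxels and that at most $B$ edges join different clusters. The threshold for the squared distance between curves is then

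$$\max\Big\{4\log B+4\sqrt{\log^2B+n\log B/m},\ \ q/m\Big\},\qquad q-n\log(1+q/n)=2\log N,$$

with the exact constant and for every $n$. It can be of order $\log\log N$, whereas the mixture cutoff is at least $8\log N$. We also find the order of the threshold for all region and cluster sizes. A polynomial-time procedure, made of a local and a global step, attains the exact constant when $n$ is moderate.

**Keywords:** image segmentation, exact recovery, minimax threshold, unknown number of clusters, Peierls argument

## 1. Introduction

### 1.1. Segmentation of DCE image sequences

Dynamic contrast enhanced (DCE) imaging records one noisy time curve per voxel. Averaging over a homogeneous tissue reduces the noise, but the tissues must first be found. Their number is unknown, and they may be thin, disconnected and very unequal in size.

Liu et al. (2018) proposed a hierarchical method, HiSET, which merges neighbouring sets first and arbitrary sets afterwards. Their main result states that it returns the true partition with probability at least $1-\alpha-N^3(n/2)^{-\kappa}$. The hypothesis is that any two clusters have, at some dyadic time scale, a normalized squared separation of at least

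$$\max\{\sqrt n,\ 2(1+\kappa\log2)\log_2(n/2)\}.$$

For a small failure probability, this is a separation of order $\sqrt n+\log N$.

### 1.2. Limitations

That result ignores the geometry of the partition, and its authors point out that it does not explain the gain from the local step. It also comes without a lower bound. We show in §2.3 that the order $\sqrt n+\log N$ is insufficient for very small clusters, and far from necessary for larger ones.

### 1.3. Overview of this paper

We describe a partition by three numbers: a lower bound $m$ on the cluster sizes, a lower bound $r$ on the sizes of their connected components, and an upper bound $B$ on the number of boundary edges. If distinct curves are at distance at least $\Delta$, the relevant signal to noise ratio is

$$H=\frac{\Delta^4}{8(\Delta^2+2n/m)}.\tag{1}$$

We prove the following on the grid.

1. For all $1\le r\le m$, the threshold for exact recovery is $H\asymp\log B+(\log N)/r$.
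2. If $r\log B\gg\log N$, the threshold is exactly $H=\log B$.
3. If $r=m\to\infty$, the threshold is the maximum displayed in the abstract. Its first term is the cost of placing the boundaries, and its second is the cost of detecting a small region.
4. If $r\ge\log N$, a polynomial-time procedure succeeds once $\Delta^2\ge(8+\varepsilon)\log B+C(\sqrt n+\log\log N)$.

The main upper bound is non-asymptotic and holds on any graph.

**Reading Guide:** Earlier work is reviewed in §1.4. Section 2 gives the model (§2.1), the estimator (§2.2), the thresholds (§2.3), the polynomial-time procedure (§2.4) and the role of the parameters (§2.5). All proofs are in the Appendices.

### 1.4. Prior approaches to exact partition recovery

**Mixture-based results** treat the voxels as unordered. Ndaoud (2018) found the sharp cutoff for two symmetric clusters. X. Chen and Yang (2021) found it for $\ell\le c\log N/\log\log N$ clusters of equal size. J. Chen and Yang (2026) allow unequal sizes with $N/m\le c\log N$, under a condition specific to each pair of clusters. In our notation the worst-case cutoff is $H=\log N$, and the ratio (1) comes from this line of work. Even, Giraud and Verzelen (2024) obtained the order $H\asymp\log N$ for any known number of balanced clusters.

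These are the results closest to ours. We replace $\log N$ by $\log B$ and remove the restrictions on the number and balance of the clusters. In exchange, our exact constants need a minimal region size.

**Graph-based results** use the neighbourhood structure, mostly for scalar signals. Sharpnack, Rinaldo and Singh (2012) give conditions for exact recovery by the edge lasso. Madrid Padilla, Yu and Rinaldo (2021) and Yu, Madrid Padilla and Rinaldo (2022) bound the number of misplaced vertices, up to constants or logarithmic factors. Arias-Castro, Candès and Durand (2011) study the detection of one anomalous region by scanning. On the line, Verzelen, Fromont, Lerasle and Reynaud-Bouret (2020) separate the costs of detection and localization. We know of no earlier sharp threshold for exact recovery in terms of the boundary size.

**Borrowed techniques** include the contour counting of Peierls (1936), which Globerson, Roughgarden, Sontag and Yildirim (2015) used for label recovery on grids. One of our lower bounds changes a single label at a time, as in Ndaoud (2018) and X. Chen and Yang (2021). The procedure of §2.4 follows the familiar pattern of rough clustering followed by pointwise classification. It splits the data by adding and subtracting noise (see Leiner, Duan, Wasserman and Ramdas, 2025).

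## 2. Method

### 2.1. Statistical observation model and objective

Let $\mathcal X$ be the vertex set of a graph with $N\ge2$ vertices, called voxels, and degrees at most $D$, where $D\ge2$.

**Modeling Assumption 1.** We observe $Y_x=\theta_x+\eta_x\in\mathbb R^n$ for $x\in\mathcal X$, where the $\eta_x$ are independent $\mathcal N(0,\mathrm{Id}_n)$ vectors.

This is the model of Liu et al. (2018) after variance stabilization. The level sets $C_1,\dots,C_\ell$ of $\theta$ are the *clusters*. They have curves $\mu_j$ and sizes $p_j$, and they form the partition $\mathcal P$ that we wish to recover. A *region* is a connected component of a cluster. A *boundary edge* is an edge joining two different clusters.

**Definition 1.** For integers $1\le r\le m$, let $\mathcal F$ be the family of sets of at least $m$ voxels whose connected components all have at least $r$ voxels. The class $\Theta(\Delta,m,r,B)$ consists of the signals such that

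- every cluster belongs to $\mathcal F$;
- $\|\mu_j-\mu_k\|\ge\Delta$ for $j\ne k$;
- there are at most $B$ boundary edges.

Taking $m=r=1$ and $B$ equal to the number of edges allows every partition. The minimax risk, over possibly randomized estimators, is

$$\mathcal R^*=\inf_{\hat{\mathcal P}}\ \sup_{\theta\in\Theta(\Delta,m,r,B)}\mathbf P(\hat{\mathcal P}\ne\mathcal P).$$

We write $\bar Y_A,\bar\theta_A,\bar\eta_A$ for averages over a set $A$. The letters $c,C$ denote positive constants that may change from line to line. For statements on the grid, they may depend on its dimension.

### 2.2. Dissimilarity measure and criterion

For disjoint sets $A,A'$, the dissimilarity

$$T(A,A')=\|\bar Y_A-\bar Y_{A'}\|^2-n\big(|A|^{-1}+|A'|^{-1}\big)$$

is an unbiased estimate of $\|\bar\theta_A-\bar\theta_{A'}\|^2$. A partition $\mathcal Q$ is *admissible* if its blocks belong to $\mathcal F$ and $T(A,A')>\Delta^2/2$ for any two of them. Set

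$$u=\frac{\Delta^2}{2\Delta^2+4n/m}\in(0,\tfrac12),\qquad \operatorname{crit}(\mathcal Q)=\sum_{A\in\mathcal Q}\sum_{x\in A}\|Y_x-\bar Y_A\|^2+|\mathcal Q|\,\frac nu\log\frac1{1-u}.$$

The estimator $\hat{\mathcal P}$ minimizes $\operatorname{crit}$ over admissible partitions. It uses neither $\ell$ nor $B$.

### 2.3. Exact partitioning

**Theorem 1 - Upper bound on any graph -** There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon<1$ and suppose that

$$H\ge C_0\,\varepsilon^{-3}\Big(\log D+\frac{\log N}r\Big).\tag{2}$$

Then, for every $\theta\in\Theta(\Delta,m,r,B)$,

$$\mathbf P(\hat{\mathcal P}\ne\mathcal P)\le B\,e^{-(1-\varepsilon)H}+C_0N^{-2}.$$

The proof is in Appendix B. □

In the next two statements, $\mathcal X$ is the cubic grid with $N$ voxels and nearest-neighbour edges, in a fixed dimension $d\ge2$. All parameters may depend on $N\to\infty$, and $n\ge1$ is arbitrary. For a large enough constant $K_d$, we assume

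$$B\to\infty,\qquad K_d\,m^{1-1/d}\le B\le N,\qquad m\le N/K_d.\tag{3}$$

Up to constants, these inequalities cover the whole meaningful range. Indeed, a partition with at least two clusters has at least $m^{1-1/d}$ boundary edges, and the grid has fewer than $dN$ edges.

Let $J(x)=\frac12\{x-n\log(1+x/n)\}$ and let $q>0$ solve $J(q)=\log N$. Define

$$\Delta_{\rm loc}^2=4\log B+4\sqrt{\log^2B+\frac{n\log B}m},\qquad \Delta_{\rm det}^2=\frac qm .$$

Thus $\Delta_{\rm loc}$ is the value of $\Delta$ at which $H=\log B$.

**Theorem 2 - Lower bounds -** Assume (3) and fix $0<\varepsilon<1$. Then $\mathcal R^*\to1$ in each of the following cases:

- (a) $m\to\infty$ and $H\le(1-\varepsilon)\log B$;
- (b) $m\to\infty$, $m=N^{o(1)}$ and $\Delta^2\le(1-\varepsilon)\Delta_{\rm det}^2$;
- (c) $H\le c_d\{\log B+(\log N)/r\}$, for a constant $c_d>0$.

The proof is in Appendix C. □

Call $\Delta_*^2$ a *sharp threshold* if, for each fixed $0<\varepsilon<1$, we have $\mathcal R^*\to0$ when $\Delta^2\ge(1+\varepsilon)\Delta_*^2$ and $\mathcal R^*\to1$ when $\Delta^2\le(1-\varepsilon)\Delta_*^2$.

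**Corollary 1 - The threshold -** Assume (3).

- (i) Let $\lambda=\log B+(\log N)/r$. Then $\mathcal R^*\to0$ if $\Delta^2\ge C(\lambda+\sqrt{n\lambda/m})$, and $\mathcal R^*\to1$ if $\Delta^2\le c(\lambda+\sqrt{n\lambda/m})$.
- (ii) If $r\log B/\log N\to\infty$, then $\Delta_{\rm loc}^2$ is a sharp threshold, attained by $\hat{\mathcal P}$.
- (iii) If $r=m\to\infty$, then $\max\{\Delta_{\rm loc}^2,\Delta_{\rm det}^2\}$ is a sharp threshold.

The proof is in Appendix D. □

Three cases illustrate part (ii).

- For $B=N$ and any $r\to\infty$, the mixture cutoff $H=\log N$ holds with an unknown number of clusters, possibly of order $N/m$.
- For large regions with $B\asymp N^{1-1/d}$ and $n=o(m\log N)$, the threshold falls from $8\log N$ to $8(1-1/d)\log N$.
- For a few small lesions, take $r=m\asymp\log N$, $B\asymp\log N$ and $n=O(\log N)$. The threshold is then $(8+o(1))\log\log N$.

Part (i) also shows that the guarantee quoted in §1.1 needs an additional hypothesis. Take $m=r=1$, $B=N$ and $n\asymp\log^2N$. Restrict the curves to the finest detail space of the dyadic decomposition, whose dimension is of order $n$. Then no method succeeds at $\Delta^2=c(\log N)^{3/2}$, although this is much larger than $\sqrt n+\log N$. The argument of Liu et al. (2018) applies a $\chi^2$ deviation bound with the non-centrality squared, and treats data-dependent sets as fixed. We do not use their result.

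Theorem 1 follows from three lemmas. For a partition $\mathcal Q$, put

$$w_{jk}=\sum_{A\in\mathcal Q}\frac{|A\cap C_j||A\cap C_k|}{|A|},\qquad g_j=\sum_{k\ne j}w_{jk}=p_j-w_{jj},$$

$$\Phi=\frac1{\Delta^2}\sum_{A\in\mathcal Q}\sum_{x\in A}\|\theta_x-\bar\theta_A\|^2,\qquad W(\mathcal Q)=\Phi-\frac16\sum_j\frac{g_j^2}{p_j}.$$

Let $\delta=\varepsilon/16$. A block $A$ is *good, with label $j$,* if

$$\sum_{x\in A}\|\theta_x-\mu_j\|^2\le\delta\Delta^2|A|.$$

In that case $|A\setminus C_j|\le\delta|A|$, so the label is unique. The other blocks are *bad*. A partition is *reduced* if its blocks belong to $\mathcal F$ and no two good blocks share a label. This property does not involve the noise.

**Lemma 1 - One competitor -** For every fixed partition $\mathcal Q$,
$$\mathbf P\{\operatorname{crit}(\mathcal Q)\le\operatorname{crit}(\mathcal P)\}\le e^{-HW(\mathcal Q)}.$$

**Lemma 2 - No duplicated cluster -** Under (2), with probability at least $1-CN^{-2}$, the partition $\mathcal P$ is admissible and every admissible partition is reduced.

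**Lemma 3 - All competitors -** Under (2),
$$\sum_{\mathcal Q\ne\mathcal P\ \rm reduced}e^{-HW(\mathcal Q)}\le\exp\Big(\tfrac12Be^{-(1-\varepsilon)H}+4N^{-3}\Big)-1.$$

The geometry enters through Lemma 3. A connected patch of fewer than $r$ misassigned voxels must touch the cluster to which it is assigned. One oriented boundary edge then specifies both its position and its wrong label. This gives $2B$ choices where an unstructured mixture has about $N\ell$.

### 2.4. Local and global clustering in polynomial time

A *seed family* $\mathcal S$ is a known collection of sets of a common size $s$, such that every voxel belongs to a seed contained in its cluster. The connected sets of any given size $s\le r$ form a seed family.

Fix $0<\varepsilon<1$. Let $\tau\le1/20$ be a small enough absolute multiple of $\varepsilon$, and let $\sigma^2=1+1/\tau$. Draw independent standard Gaussian vectors $\xi_x$ and set

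$$Y'_x=Y_x+\xi_x/\sqrt\tau,\qquad Y''_x=Y_x-\sqrt\tau\,\xi_x.$$

These two data sets are independent, with noise variances $\sigma^2$ and $1+\tau$.

*Local step.* Accept the seeds $S$ for which
$$V(S):=\frac1s\sum_{x\in S}\|Y'_x-\bar Y'_S\|^2-\frac{\sigma^2n(s-1)}s\le\tau^2\Delta^2.$$

*Global step.* Go through the accepted seeds, keeping a list of representatives. Attach $S$ to the first representative $R$ for which
$$T'(S,R):=\|\bar Y'_S-\bar Y'_R\|^2-\sigma^2n|S\triangle R|/s^2\le\Delta^2/2.$$
If there is none, $S$ becomes a representative and is attached to itself.

*Assignment.* The candidates for a voxel $x$ are the representatives of the accepted seeds containing $x$. Assign $x$ to the candidate $R$ that minimizes $\|Y''_x-\bar Y'_R\|$. A voxel without candidates forms its own block.

Let $B^+$ be the number of pairs $(x,k)$ such that $x\notin C_k$ and some seed contains $x$ and meets $C_k$.

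**Theorem 3 - Two-step recovery -** Let $\Lambda=\log(N|\mathcal S|)$. Suppose that distinct curves are at distance at least $\Delta$, with
$$\Delta^2\ge C_\varepsilon\big(\sqrt{n\Lambda/s}+\Lambda/s\big)$$
for a large enough $C_\varepsilon$. The procedure runs in time polynomial in $n$, $N$ and $|\mathcal S|$. It returns $\mathcal P$ with probability at least $1-B^+e^{-(1-\varepsilon)\Delta^2/8}-7N^{-2}$.

In particular, on the grid, a polynomial-time procedure recovers $\mathcal P$ with probability tending to one, uniformly over $\Theta(\Delta,m,r,B)$, if

$$\Delta^2\ge(8+\varepsilon)\log B+C_{\varepsilon,d}\big(\sqrt{n\gamma}+\gamma+\log\log N\big),\qquad\gamma=1+\frac{\log N}r.\tag{4}$$

The proof is in Appendix E. □

By Corollary 1, condition (4) has the optimal constant whenever its second term is $o(\log B)$. It has the optimal order, for every $n$, when $r=m\le\log N$ and $B\ge N^c$. For $r\ge\log N$ it is at most of order $\sqrt n+\log N$.

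### 2.5. Parameter interpretation

The separation $\Delta$ plays the role of the equivalence margin in HiSET. The size $m$ determines how accurately a curve can be estimated, so it measures the gain from pooling disconnected regions. The numbers $r$ and $B$ determine how many errors are plausible, so they measure the gain from neighbourhoods.

If the curves are separated within a known subspace, such as one level of a dyadic decomposition, one can project onto it first. The results then hold with $n$ replaced by the dimension of that subspace.

## 3. Discussion

Once regions have more than about $\log N/\log B$ voxels, the size of the image no longer affects the threshold for exact segmentation. Neither does the number of clusters.

Several questions remain open. We have no efficient way to compute $\hat{\mathcal P}$, and Theorem 3 matches it only in the ranges stated above. For $r=1$, the low-degree bounds of Even, Giraud and Verzelen (2024) suggest that a computational gap is unavoidable. Outside cases (ii) and (iii) of Corollary 1, we obtain the order of the threshold but not its constant. Our procedures take $\Delta$ and the size bounds as inputs, and they do not select a time resolution. Finally, the guarantees concern these procedures and not the merging order of HiSET.

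## Appendix A. Standard tools

*Chi-squared deviations* (Birgé, 2001, Lemma 8.1). If $X\sim\mathcal N(w,\mathrm{Id}_k)$ and $t>0$, each of the following events has probability at most $e^{-t}$:

$$\begin{aligned}\|X\|^2-k-\|w\|^2&\ge2\sqrt{(k+2\|w\|^2)t}+2t,\\ \|X\|^2-k-\|w\|^2&\le-2\sqrt{(k+2\|w\|^2)t}.\end{aligned}\tag{5}$$

The Chernoff bound gives $\mathbf P(\chi_n^2\ge n+x)\le e^{-J(x)}$. The function $J$ is convex, with $J(0)=0$ and

$$\frac{x^2}{4(n+x)}\le J(x)\le\min\Big\{\frac x2,\frac{x^2}{4n}\Big\}.$$

Hence

$$q\ge2\log N,\qquad q^2\ge4n\log N,\qquad \log N\le\frac{q^2}{q+2n}\le4\log N.\tag{6}$$

*Connected sets.* At most $D^{2(v-1)}$ connected sets of size $v$ contain a given voxel, since each is traced by a walk around a spanning tree. Put $h=\log(2D^2)+5(\log N)/r$. Then

$$\sum_{V\text{ connected},\,|V|\ge r}e^{-h|V|}\le N^{-4},\qquad\sum_{A\in\mathcal F}e^{-h|A|}\le e^{N^{-4}}-1\le2N^{-4}.\tag{7}$$

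The second bound follows from the first because a set is determined by its components. Condition (2) implies $H\ge C_0\varepsilon^{-3}h/5$.

*Isoperimetry* (a consequence of Bollobás and Leader, 1991). In the cubic grid, a set $A$ with $|A|\le N/2$ is joined to its complement by at least $|A|^{1-1/d}$ edges.

## Appendix B. Proof of Theorem 1 - Upper bound on any graph

We have $\Delta^2\Phi=\frac12\sum_{j\ne k}w_{jk}\|\mu_j-\mu_k\|^2$, so $\sum_jg_j\le2\Phi$. Since $g_j\le p_j$, it follows that

$$W\ge\frac23\Phi\qquad\text{and}\qquad W\ge\frac12\sum_jg_j\Big(1-\frac{g_j}{3p_j}\Big).\tag{8}$$

### Proof of Lemma 1

Let $P$ and $Q$ be the orthogonal projections of $\mathbb R^{\mathcal X}$ onto the vectors constant on the blocks of $\mathcal P$ and $\mathcal Q$. Let $E=Q-P$, and let $L$ be the restriction of $P(I-Q)P$ to the range of $P$. Then $\|E\|\le1$ and $0\preceq L\preceq I$.

Write $y_t,\vartheta_t\in\mathbb R^{\mathcal X}$ for the observed and true images at time $t$. The residual sum of squares of $\mathcal P$ minus that of $\mathcal Q$ equals $\sum_t\langle y_t,Ey_t\rangle$. Gaussian integration gives

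$$\mathbf E\,e^{\frac u2\langle y_t,Ey_t\rangle}=\det(I-uE)^{-1/2}\exp\Big\{\frac u2\big\langle\vartheta_t,E(I-uE)^{-1}\vartheta_t\big\rangle\Big\}.$$

We compute the determinant first. Since $(I-uQ)^{-1}=I+\frac u{1-u}Q$, the operator $I+uP(I-uQ)^{-1}P$ equals $(I-u^2L)/(1-u)$ on the range of $P$. Sylvester's identity therefore gives

$$\det(I-uE)=(1-u)^{|\mathcal Q|-|\mathcal P|}\det(I-u^2L).$$

Next, $E^2$ commutes with $P$. On the range of $P$, which contains $\vartheta_t$, we have $E^2=L$ and $PEP=-L$. Using $E(I-uE)^{-1}=(E+uE^2)(I-u^2E^2)^{-1}$, we get

$$\langle\vartheta_t,E(I-uE)^{-1}\vartheta_t\rangle=-(1-u)\langle\vartheta_t,L(I-u^2L)^{-1}\vartheta_t\rangle\le-(1-u)\langle\vartheta_t,L\vartheta_t\rangle .$$

Moreover $\sum_t\langle\vartheta_t,L\vartheta_t\rangle=\Delta^2\Phi$. The penalty in $\operatorname{crit}$ cancels the power of $1-u$ exactly, so Markov's inequality yields

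$$\log\mathbf P\{\operatorname{crit}(\mathcal Q)\le\operatorname{crit}(\mathcal P)\}\le-\frac{u(1-u)}2\Delta^2\Phi-\frac n2\log\det(I-u^2L).\tag{9}$$

In the orthonormal basis $(\mathbf 1_{C_j}/\sqrt{p_j})$, the entries of $L$ are $L_{jj}=g_j/p_j$ and $L_{jk}=-w_{jk}/\sqrt{p_jp_k}$ for $j\ne k$. By the symmetry of $w$ and the inequality $2/(p_jp_k)\le p_j^{-2}+p_k^{-2}$,

$$\operatorname{tr}L^2\le\sum_j\frac{g_j^2}{p_j^2}+\sum_{j\ne k}\frac{w_{jk}^2}{p_j^2}\le2\sum_j\frac{g_j^2}{p_j^2}.$$

For $0\le z\le1$ and $u\le1/2$, we have $-\log(1-u^2z)\le u^2(z+z^2/6)$. With $p_j\ge m$, this gives

$$-\frac n2\log\det(I-u^2L)\le\frac{nu^2}{2m}\Big(2\Phi+\frac13\sum_j\frac{g_j^2}{p_j}\Big).$$

The definition of $u$ gives $u\Delta^2=4H$ and $nu^2/(2m)=H(\frac12-u)$. The right side of (9) is thus at most

$$-2H(1-u)\Phi+H(1-2u)\Phi+\frac H6\sum_j\frac{g_j^2}{p_j}=-HW.\qquad\square$$

### Proof of Lemma 2

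Consider the event that, for all $A\in\mathcal F$, all $A'\in\mathcal F$ disjoint from $A$, and all $j,k$,

$$\Big|\|\bar\eta_A\|^2-\frac n{|A|}\Big|\le\frac{\Delta^2}{32},\qquad|\langle\bar\eta_A,\bar\eta_{A'}\rangle|\le\frac{\Delta^2}{32},\qquad|\langle\mu_j-\mu_k,\bar\eta_A\rangle|\le\frac{\Delta\|\mu_j-\mu_k\|}{32}.$$

Note that $H\le\min\{\Delta^2,m\Delta^4/n\}$. By (5) and the Gaussian tail bound, the first and third inequalities each fail with probability at most $2e^{-cH|A|}$.

For the second, suppose that $|A|\le|A'|$, and condition on a value of $\bar\eta_A$ satisfying the first. The inner product is then a centred Gaussian variable with variance at most $(\Delta^2+n/m)/|A'|$. It exceeds its bound with probability at most $2e^{-cH(|A|+|A'|)}$.

There are at most $N^2$ pairs $(j,k)$. By (7), the event therefore has probability at least $1-CN^{-2}$ when $C_0$ is large.

Let $\bar d$ be the average of $\|\theta_x-\theta_y\|$ over $A\times A'$. On this event, expanding $T$ gives

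$$\big|T(A,A')-\|\bar\theta_A-\bar\theta_{A'}\|^2\big|\le\frac{\Delta\bar d}8+\frac{\Delta^2}8.$$

For two true clusters, $\|\bar\theta_A-\bar\theta_{A'}\|=\bar d\ge\Delta$, so $T\ge3\Delta^2/4$. For two good blocks with the same label, $\|\bar\theta_A-\bar\theta_{A'}\|\le\bar d\le2\sqrt\delta\,\Delta\le\Delta/2$, so $T\le7\Delta^2/16$. Both claims follow. □

### Proof of Lemma 3

*Step 1: encoding.* Let $\mathcal Q$ be reduced. Let $A_j$ be its good block with label $j$, with $A_j=\emptyset$ if there is none. Put $Z=\bigcup_j(C_j\setminus A_j)$. Equivalently, $Z$ is the disjoint union of the bad blocks and the sets $A_j\setminus C_j$.

Call $j$ *intact* if $|C_j\setminus A_j|\le\delta p_j$. Let $\mathcal D$ be the union of the clusters that are not intact. Then $|\mathcal D|\le|Z|/\delta$, and $\mathcal D$ is either empty or in $\mathcal F$.

The *pieces* of $\mathcal Q$ are the following disjoint tagged sets:

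- (I) the components of $A_j\setminus C_j$ for intact $j$, tagged by $j$;
- (II) the components of each block that is not an $A_j$ with $j$ intact, tagged by the first voxel of that block in a fixed order.

A voxel of $C_j$ that lies in no piece belongs to $A_j$. Hence the pieces determine $\mathcal Q$, and there is at least one piece if $\mathcal Q\ne\mathcal P$.

Let $z$ be the total size of the pieces. Let $z_0$ be the total size of the pieces of type (I) that avoid $\mathcal D$. All pieces lie in $Z\cup\mathcal D$, so

$$z+|\mathcal D|\le|Z|+2|\mathcal D|\le3|Z|/\delta.$$

*Step 2: a crude bound on $W$.* A bad block satisfies

$$\sum_{x\in A}\|\theta_x-\bar\theta_A\|^2=\frac1{2|A|}\sum_{y\in A}\sum_{x\in A}\|\theta_x-\theta_y\|^2\ge\frac{\delta\Delta^2|A|}2.$$

For a good block $A_j$, the same identity gives the lower bound $(1-\delta)\Delta^2|A_j\setminus C_j|$. Therefore $\Phi\ge\delta|Z|/2$, and (8) gives

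$$W\ge\frac{\delta^2}9(z+|\mathcal D|).\tag{10}$$

*Step 3: a sharp bound on $W$.* For intact $j$,

$$w_{jj}\ge\frac{|A_j\cap C_j|^2}{|A_j|}\ge(1-\delta)^2p_j,$$

so $g_j\le2\delta p_j$. For distinct intact $j,k$, the blocks $A_j$ and $A_k$ show that

$$w_{jk}\ge(1-\delta)\big(|A_j\cap C_k|+|A_k\cap C_j|\big).$$

Summing over ordered pairs gives $\sum_{j\text{ intact}}g_j\ge2(1-\delta)z_0$. The second inequality in (8) then yields

$$W\ge(1-\delta)^2z_0.\tag{11}$$

Combine (10) and (11) with weights $\delta$ and $1-\delta$. With $\nu=\delta^3H/9$, we obtain

$$HW\ge(1-\varepsilon)Hz_0+\nu(z+|\mathcal D|).\tag{12}$$

For large $C_0$ we have $\nu\ge2h$. In particular, $e^{-\nu}\le1/(4D^4)$ and $\nu-1\ge h$.

*Step 4: counting.* Call a piece $V$ *small* if $|V|<r$. Since the blocks belong to $\mathcal F$, a small piece has type (I), with some tag $j$, and is not a whole component of $A_j$. It therefore has a neighbour in $A_j\cap C_j$. Thus a boundary edge joins $V$ to $C_j$.

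Fix $\mathcal D$. Give each possible piece the weight $e^{-\nu|V|}$, multiplied by $e^{-(1-\varepsilon)H}$ if it is small and avoids $\mathcal D$. By (12), $e^{-HW(\mathcal Q)}$ is at most $e^{-\nu|\mathcal D|}$ times the product of the weights of the pieces of $\mathcal Q$. We bound the total weight of all possible pieces in three groups.

- A piece with $|V|\ge r$ has at most $2N$ possible tags. By (7), these pieces have total weight at most $2N^{-3}$.
- A small piece avoiding $\mathcal D$ is determined, together with its tag, by an oriented boundary edge and a connected set containing the first endpoint. These pieces have total weight at most
$$2Be^{-(1-\varepsilon)H}\sum_{v\ge1}D^{2(v-1)}e^{-\nu v}\le\tfrac12Be^{-(1-\varepsilon)H}.$$
- A small piece of size $v$ has at most $Dv$ possible tags. Those meeting $\mathcal D$ have total weight at most
$$|\mathcal D|\sum_{v\ge1}vD^{2v-1}e^{-\nu v}\le|\mathcal D|.$$

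Put $\Sigma=\frac12Be^{-(1-\varepsilon)H}+2N^{-3}$. The sum, over all sets of pieces, of the product of their weights is at most $e^{\Sigma+|\mathcal D|}$. When $\mathcal D=\emptyset$, we subtract the contribution $1$ of the empty set. Summing over $\mathcal D$ and using (7), the sum in the lemma is at most

$$e^\Sigma-1+e^\Sigma\sum_{\mathcal D\in\mathcal F}e^{-(\nu-1)|\mathcal D|}\le e^{\Sigma+2N^{-4}}-1.\qquad\square$$

### Proof of Theorem 1

On the event of Lemma 2, an error requires a reduced $\mathcal Q\ne\mathcal P$ with $\operatorname{crit}(\mathcal Q)\le\operatorname{crit}(\mathcal P)$. Apply the union bound, Lemmas 1 and 3, and the inequality $\min\{1,e^y-1\}\le2y$ for $y\ge0$. □

## Appendix C. Proof of Theorem 2 - Lower bounds

The class shrinks as $\Delta$ grows, so we may take $\Delta$ as large as each hypothesis permits. We may also argue along subsequences. In each case we put a prior on the class and show that the posterior mode of the partition, which is the Bayes rule, fails with probability tending to one.

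We use the following fact throughout. If $v$ is uniform on a sphere centred at the origin, then $\mathbf Ee^{\langle v,y\rangle}$ is a strictly increasing function of $\|y\|$.

Each signal below vanishes outside some boxes. These boxes touch neither one another nor the border of the grid, and they cover at most half of it. Their complement is then one region with at least $m$ voxels. Condition (3) leaves room for these placements when $K_d$ is large.

### C.1. Uncertain boundaries

*Construction.* Let $a=\lceil(2m)^{1/d}\rceil$ and $1\le k\le k_0:=\lceil a/\log(2a)\rceil$. Along the first axis, stack $2k$ slabs of thickness $\lceil a/(2k)\rceil$ whose other sides have length $a$. Give them alternating signs. Separate consecutive slabs by one layer of *free* voxels. On the two faces of the stack orthogonal to the second axis, add plates of thickness one, with signs $+$ and $-$.

Each slab touches the plate of its own sign, and each free voxel touches a slab of each sign. Hence, for any choice of the free signs, both sign classes are connected and have at least $a^d/2\ge m$ voxels.

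The volume $M$ of the resulting box satisfies $\max\{12,2m\}\le M\le Cm$, and $M\sim2m$ if $m\to\infty$. The box has at least $ka^{d-1}$ free voxels. It creates at most $C_1ka^{d-1}$ boundary edges, where $C_1$ depends only on $d$.

Use $t_0$ such boxes, with

$$k=\min\Big\{k_0,\Big\lfloor\frac B{C_1a^{d-1}}\Big\rfloor\Big\},\qquad t_0=\min\Big\{\Big\lfloor\frac B{C_1ka^{d-1}}\Big\rfloor,\Big\lfloor\frac{cN}m\Big\rfloor\Big\}.$$

Both numbers are at least one by (3), and there are at most $B$ boundary edges. The total number $f$ of free voxels is at least $c\min\{B,N/\log(2a)\}$. Since $a\le B\le N$, we have $\log f\ge(1-o(1))\log B$.

Draw the free signs independently and uniformly, and write $\omega_x$ for the sign of $x$. On box number $t$, set

$$\theta_x=3t\Delta e_1+\omega_xv_t,$$

where $e_1$ is a fixed unit vector and the $v_t$ are independent and uniform on the sphere of radius $\Delta/2$. This signal belongs to the class, and different sign vectors give different partitions.

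*Failure of the Bayes rule.* On box $t$, let $U_x=\omega_x(Y_x-3t\Delta e_1)$, and let $\bar U$ be the average of the $U_x$ over the box. The posterior probability of the signs is a product over boxes of strictly increasing functions of $\|M\bar U\|$. Changing the sign of a free voxel $x$ therefore increases the posterior if

$$\Xi_x:=\langle U_x,M\bar U-U_x\rangle<0.$$

Condition on the signs and on the $v_t$. The $U_x$ are then independent with law $\mathcal N(v_t,\mathrm{Id}_n)$. Let $\rho=\|\bar U\|$. Decompose $U_x-\bar U$ into its coordinate $\zeta_x$ along $\bar U$ and an orthogonal part of squared norm $(1-1/M)\chi_x$, where $\chi_x\sim\chi^2_{n-1}$. The box averages, the family $(\zeta_x)$ and the family $(\chi_x)$ are mutually independent. Expanding gives

$$\frac{\Xi_x}{M-1}=\rho^2-\frac{\chi_x}M+\frac{M-2}{M-1}\rho\zeta_x-\frac{\zeta_x^2}{M-1}.\tag{13}$$

Choose the free voxel $x$ with the smallest $\zeta_x$ among all boxes. The $\zeta_x$ are centred and jointly Gaussian, with variance $1-1/M$ and non-positive covariances. By Slepian's comparison with independent variables,

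$$\zeta_x\le-(1-o_P(1))\sqrt{2(1-1/M)\log f}.$$

By independence, this choice of $x$ does not change the laws of $\rho$ and $\chi_x$. If $H\to\infty$, then $\Delta/\sqrt M+\sqrt n/M=o(\Delta^2)$, so

$$\rho^2=\frac{\Delta^2}4+\frac nM+o_P(\Delta^2),\qquad\frac{\chi_x}M=\frac nM+o_P(\Delta^2).$$

By (13), we have $\Xi_x<0$ with probability tending to one as soon as, for some fixed $\varepsilon'>0$,

$$\frac{\Delta^4}{8(\Delta^2+4n/M)}\le(1-\varepsilon')\Big(\frac{M-2}{M-1}\Big)^2\Big(1-\frac1M\Big)\log f.$$

The left side is at most $MH/(2m)$. Taking $H=(1-\varepsilon)\log B$ proves (a). Taking $H=c\log B$ proves (c) in the case $\log B\ge(\log N)/r$.

### C.2. One cluster at an unknown position

Take $\Delta^2=(1-\varepsilon)q/m$, and choose $N^{1-o(1)}$ disjoint cubes of volume $M=\lceil m^{1/d}\rceil^d\sim m$. Set $\theta=v$ on one uniformly chosen cube, where $v$ is uniform on the sphere of radius $\Delta$. This signal belongs to the class by (3).

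Let $Z_i$ be the sum of the observations in cube $i$. The Bayes rule maximizes $\|Z_i\|$. By (6), $\sqrt{n+q}=o(q)$, so the true cube satisfies

$$\|Z_i\|^2/M=n+(1-\varepsilon+o_P(1))q.$$

For the other cubes, these statistics are independent $\chi_n^2$ variables. Their density $\varphi_n$ satisfies

$$\varphi_n(n+x)=\varphi_n(n)\frac{e^{-J(x)}}{1+x/n},\qquad\varphi_n(n)\ge\frac c{\sqrt n}.$$

Integrate over $(1-\varepsilon/2)q\le x\le(1-\varepsilon/4)q$. Using the convexity of $J$ and $q\ge\sqrt n$, we get

$$\mathbf P\{\chi_n^2\ge n+(1-\varepsilon/2)q\}\ge c\,\varepsilon N^{-1+\varepsilon/4}.$$

With probability tending to one, some false cube thus has a larger statistic than the true cube. This proves (b).

### C.3. One region at an unknown position

It remains to prove (c) when $(\log N)/r>\log B$. Then $r\le\log N$, and we may take $H=c(\log N)/r\to\infty$.

Fix one cube of volume $M=\lceil m^{1/d}\rceil^d$. Away from it, choose $N^{1-o(1)}$ disjoint small cubes of volume $R=\lceil r^{1/d}\rceil^d\le M$. Set $\theta=v$ on the fixed cube and on one uniformly chosen small cube, with $v$ uniform on the sphere of radius $\Delta$. This signal belongs to the class by (3).

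Let $Z_0$ and $Z_i$ be the sums over the fixed cube and the small cubes. The Bayes rule maximizes $\|Z_0+Z_i\|$, or equivalently

$$G_i=2\langle Z_0,Z_i\rangle+\|Z_i\|^2-Rn.$$

For the true cube, $G_i$ has mean at most $3MR\Delta^2$ and variance $O(M^2R\Delta^2+MRn)$. Since $H\to\infty$, it is at most $(3+o_P(1))MR\Delta^2$.

Among the false cubes, take the one that maximizes $\langle Z_0,Z_i\rangle$. Given $Z_0$, this choice is independent of the components orthogonal to $Z_0$. Also $\|Z_0\|^2=(1+o_P(1))M^2(\Delta^2+n/M)$. For this cube,

$$G_i\ge(2-o_P(1))M\sqrt{2R(\Delta^2+n/M)\log N}-O_P(R\sqrt n),$$

and $R\sqrt n=o(MR\Delta^2)$. The Bayes rule therefore fails with probability tending to one if

$$9R\Delta^4\le7(\Delta^2+n/M)\log N.$$

Since $R\le2^dr$ and $M\le2^dm$, this holds when $c$ is small enough. □

## Appendix D. Proof of Corollary 1 - The threshold

The equation $H=\lambda$ is equivalent to $\Delta^2=4\lambda+4\sqrt{\lambda^2+n\lambda/m}$. Moreover $H/\Delta^2$ increases with $\Delta$. Parts (i) and (ii) thus follow from Theorems 1 and 2. In (ii), note that $B\le N$ forces $m\ge r\to\infty$.

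*Lower bound in (iii).* If the maximum is $\Delta_{\rm loc}^2$, apply Theorem 2(a). By (6), the value of $H$ at $\Delta_{\rm det}$ satisfies

$$\frac{\log N}{8m}\le H(\Delta_{\rm det})\le\frac{\log N}{2m}.\tag{14}$$

If the maximum is $\Delta_{\rm det}^2$, it follows that $m\log B\le\log N$, and Theorem 2(b) applies.

*Upper bound in (iii).* By (ii) and a subsequence argument, we may assume that $m\log B=O(\log N)$. Then $m=o(\log N)$ and $B=N^{o(1)}$. We reduce the image to $N^{o(1)}$ voxels and apply Theorem 1 there.

By isoperimetry, the clusters of size at most $N/2$ contain at most $4B^2$ voxels in total. So there is a cluster, say $C_1$, whose complement $F$ satisfies $|F|\le4B^2$.

Draw a uniformly random set $R$ of $\lceil\sqrt N\rceil$ voxels. With probability tending to one it lies in $C_1$, and we condition on such a set. For each connected set $S$ of size $m$, put

$$\rho_S^2=\big\|\mathbf 1_S/m-\mathbf 1_R/|R|\big\|^2=(1+o(1))/m.$$

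Flag $S$ if $\|\bar Y_S-\bar Y_R\|^2/\rho_S^2>n+(1+\varepsilon/2)q$.

A set $S\subset C_1$ is flagged with probability at most $N^{-1-\varepsilon/2}$, and there are at most $N(2d)^{2m}=N^{1+o(1)}$ such sets. Since $r=m$, each voxel of $F$ lies in a connected subset of its own cluster of size $m$. The statistic of that subset has non-centrality at least $(1+\varepsilon-o(1))q$. By (5) and (6), it is flagged with probability at least $1-N^{-c_\varepsilon}$, for some $c_\varepsilon>0$. Hence, with probability tending to one, the flagged sets cover $F$ and each of them meets $F$.

The flagged sets depend on the noise, and we remove this dependence by rounding them to tiles. Tile the grid by cubes of side $b=\lceil B^2m\log N\rceil$, with an independent uniform shift. With probability $1-O(|F|m/b)\to1$, the ball of radius $m$ around every voxel of $F$ stays within the tile of that voxel. Condition on such a shift.

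Let $U$ be the union of the tiles meeting a flagged set, and $U_0$ the union of the tiles meeting $F$. Then $U=U_0$ with probability tending to one. The set $U_0$ does not depend on the noise, and $|U_0|\le4B^2b^d=N^{o(1)}$.

If $U$ is empty, return $\{\mathcal X\}$. Otherwise compute $\hat{\mathcal P}$ on the graph induced by $U$, and add $\mathcal X\setminus U$ to the block of a voxel of $U$ adjacent to it.

It remains to check that Theorem 1 applies on $U_0$ when $F\ne\emptyset$. The clusters in $F$ are unchanged. A component of $C_1\cap U_0$ is either a whole region, or contains a voxel $y$ adjacent to $\mathcal X\setminus U_0$. Such voxels $y$ exist, and each is at distance at least $m$ from $F$. The first $m$ voxels of a path from $y$ to $F$ within the tile of $y$ therefore lie in $C_1$. So all regions of the restricted signal have at least $m$ voxels, and the outside is attached to the correct block.

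Finally, $H\ge(1+\varepsilon)\log B\to\infty$, and (14) gives $\log|U_0|/m=o(H)$. Theorem 1, applied with $\varepsilon/2$, bounds the error probability on $U_0$ by

$$B^{1-(1-\varepsilon/2)(1+\varepsilon)}+C_0m^{-2}\to0.\qquad\square$$

## Appendix E. Proof of Theorem 3 - Two-step recovery

By (5), a vector $X\sim\mathcal N(w,v\,\mathrm{Id}_k)$ satisfies, with probability at least $1-2e^{-t}$,

$$\big|\|X\|^2-kv-\|w\|^2\big|\le\tau^2\|w\|^2+2v\sqrt{kt}+4vt/\tau^2.$$

Apply this with $t=2\Lambda$ to all the statistics

$$V(S),\qquad T'(S,R),\qquad\|\bar Y'_S-\mu_j\|^2-\sigma^2n/s\qquad(S,R\in\mathcal S,\ j\le\ell).$$

In each case $v\le2\sigma^2/s$ and $k\le ns$. Since $\ell\le|\mathcal S|$, there are at most $3|\mathcal S|^2$ statistics. For large $C_\varepsilon$, with probability at least $1-6N^{-2}$, each differs from its expectation $\mathsf e$ by at most $\tau^2(\mathsf e+\Delta^2)$. We condition on a value of $Y'$ in this event.

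*Local step.* Every seed contained in a cluster is accepted. Every accepted seed satisfies

$$\frac1s\sum_{x\in S}\|\theta_x-\bar\theta_S\|^2\le4\tau^2\Delta^2.$$

It therefore meets a cluster $C_{j(S)}$ with $\|\bar\theta_S-\mu_{j(S)}\|\le2\tau\Delta$. This label $j(S)$ is unique.

*Global step.* For accepted seeds with equal labels, $T'\le18\tau^2\Delta^2<\Delta^2/2$. For different labels,

$$T'\ge\{(1-\tau^2)(1-4\tau)^2-\tau^2\}\Delta^2>\Delta^2/2.$$

So there is exactly one representative $R_j$ per cluster, and every accepted seed is attached to the representative of its label. Each $x\in C_j$ has $R_j$ among its candidates. There are at most $B^+$ wrong candidates in total.

*Assignment.* Put $\hat\mu_j=\bar Y'_{R_j}$ and $\Delta_{jk}=\|\mu_j-\mu_k\|$. For $j\ne k$, the bounds above give

$$\|\mu_j-\hat\mu_k\|^2-\|\mu_j-\hat\mu_j\|^2\ge(1-C\tau)\Delta_{jk}^2,$$

$$\|\hat\mu_j-\hat\mu_k\|^2\le(1+C\tau)\Delta_{jk}^2+2\sigma^2n/s.$$

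A voxel $x\in C_j$ prefers $R_k$ only if $2\langle Y''_x-\mu_j,\hat\mu_k-\hat\mu_j\rangle\ge(1-C\tau)\Delta_{jk}^2$. Since $Y''$ is independent of $Y'$ and $\Delta_{jk}\ge\Delta$, this has probability at most

$$\exp\Big\{-\frac{(1-C\tau)\Delta^4}{8(\Delta^2+2\sigma^2n/s)}\Big\}.$$

If $2\sigma^2n/s\le\tau\Delta^2$, this bound is at most $e^{-(1-\varepsilon)\Delta^2/8}$, by the choice of $\tau$. Otherwise it is at most $\exp\{-c\tau s\Delta^4/(\sigma^2n)\}\le N^{-4}$, for large $C_\varepsilon$. A union bound over the at most $B^+\le N^2$ wrong candidates proves the probability bound. The running time is clear from the description of the procedure.

*The grid.* Take all connected sets of size $s=\min\{r,\lceil\log N\rceil\}$. There are at most $N(2d)^{2s}$ of them, and they can be listed in polynomial time by enumerating walks. Moreover $\Lambda/s\le C\gamma$.

A pair $(x,k)$ counted by $B^+$ has $x$ within distance $s-1$ of an endpoint, lying in $C_k$, of a boundary edge. Hence $B^+\le2B(2s)^d$. Applying the first claim with $\varepsilon/9$ in place of $\varepsilon$ shows that (4) is sufficient. □

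## References

- Arias-Castro, E., Candès, E. J., Durand, A. (2011). Detection of an anomalous cluster in a network. *Ann. Statist.* 39.
- Birgé, L. (2001). An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, IMS Lecture Notes 36.
- Bollobás, B., Leader, I. (1991). Edge-isoperimetric inequalities in the grid. *Combinatorica* 11.
- Chen, J., Yang, Y. (2026). Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677.
- Chen, X., Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inform. Theory* 67. arXiv:2001.01194.
- Even, B., Giraud, C., Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.
- Globerson, A., Roughgarden, T., Sontag, D., Yildirim, C. (2015). How hard is inference for structured prediction? *ICML*.
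- Leiner, J., Duan, B., Wasserman, L., Ramdas, A. (2025). Data fission: splitting a single data point. *J. Amer. Statist. Assoc.* 120.
- Liu, F., Cuenod, C.-A., Thomassin-Naggara, I., Chemouny, S., Rozenholc, Y. (2018). Hierarchical segmentation using equivalence test (HiSET): application to DCE image sequences. arXiv:1810.03586.
- Madrid Padilla, O. H., Yu, Y., Rinaldo, A. (2021). Lattice partition recovery with dyadic CART. arXiv:2105.13504.
- Ndaoud, M. (2018). Sharp optimal recovery in the two-component Gaussian mixture model. arXiv:1812.08078.
- Peierls, R. (1936). On Ising's model of ferromagnetism. *Proc. Cambridge Philos. Soc.* 32.
- Sharpnack, J., Rinaldo, A., Singh, A. (2012). Sparsistency of the edge lasso over graphs. *AISTATS*, PMLR 22.
- Verzelen, N., Fromont, M., Lerasle, M., Reynaud-Bouret, P. (2020). Optimal change-point detection and localization. arXiv:2010.11470.
- Yu, Y., Madrid Padilla, O. H., Rinaldo, A. (2022). Optimal partition recovery in general graphs. *AISTATS*, PMLR 151. arXiv:2110.10989.
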